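\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\TV}{\mathsf T}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}

\title{How Far Below the Noise:\\ A Sharp Law of Robustness for Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
More et al.~\cite{more} connect the law of robustness to robust generalization by observing that a robust training loss below the noise level $\sigma^2$ forces a robust generalization gap. Their lower bound on the Lipschitz constant needed to get $\varepsilon$ below $\sigma^2$ is at most of order $\varepsilon n^{1/d}$, and it weakens as the perturbation radius $\rho$ grows. We determine how far this can be improved for the robust loss, for regular distributions on a convex body in dimension $d\ge3$ and all radii $n^{-1/d}\ll\rho\ll1$. Let $\lambda$ be $n$ times the volume of a ball of radius $2\rho$.
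i) For all $L$ above a constant, the least robust training loss of an $L$-Lipschitz predictor is
\[
\sigma^2+(2\TV+o(1))\rho-\min\{1,L\rho\}\,e^{-(\kappa+o(1))\lambda}.
\]
Here $\TV$ is a weighted total variation of the regression function, and $\kappa>0$ is given by an explicit variational formula.
ii) The least Lipschitz constant that gets $\varepsilon$ below the noise is therefore $(1+\varepsilon n^{1/d})e^{(\kappa+o(1))\lambda}$, up to a sharp radius beyond which no function gets there. The exponent $\kappa$ is the same for the squared loss and for binary cross-entropy.
\end{abstract}

\section{Introduction}

A model that fits noisy labels must vary quickly. Laws of robustness make this quantitative by bounding from below the Lipschitz constant $L$ of a predictor whose training loss is $\varepsilon$ below the noise level $\sigma^2$ \cite{bln,bs}. For $n$ samples in a bounded subset of $\R^d$, with no limit on model size, the bound has order $\varepsilon n^{1/d}$ \cite{wu}. Adversarial training minimizes a different loss, the worst case over a ball of radius $\rho$ around each sample, and in practice it also overfits \cite{madry,rice}.

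More et al.~\cite{more} relate the two phenomena. The robust test loss is at least $\sigma^2$, so the robust generalization gap of $f$ is at least $\sigma^2-\widehat R_\rho(f)$, where $\widehat R_\rho$ is the robust training loss. They show that this quantity is positive when $f$ overfits the clean loss by $\varepsilon$ and $L\rho$ is small compared with $\varepsilon$. From this they derive a lower bound on $L$ that depends on $\rho$.

However, the condition $L\rho\lesssim\varepsilon$ is compatible with $L\gtrsim\varepsilon n^{1/d}$ only when $\rho\lesssim n^{-1/d}$. Moreover, their lower bound on $L$ decreases with $\rho$, although a stronger adversary makes the robust loss harder to fit. This leaves two questions. Up to what radius can the robust training loss fall below the noise level? What Lipschitz constant does that take?

We answer both by computing the least robust training loss over $L$-Lipschitz functions. We first construct predictors that overfit. They follow the regression function except on rare \emph{droplets}: small balls in which the residuals of one sign outweigh all opposite residuals within distance $2\rho$. Droplets have frequency about $e^{-\kappa\lambda}$, where $\lambda\asymp n\rho^d$. For binary labels, the best exponent is obtained by shrinking the ball to a point. For uniform noise, balls of positive radius do strictly better.

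We then prove that no predictor improves on this construction. We remove the small pieces from each level set of the predictor, and the Brunn--Minkowski inequality shows that no shape is cheaper than a ball. What remains has a locally large boundary. When $d\ge3$, a flow argument shows that the noise can offset only an arbitrarily small fraction of the cost of that boundary. The required Lipschitz constant thus grows exponentially in $n\rho^d$. For a nonconstant regression function, the range of radii in which the noise level certifies a gap extends by a factor of order $(\log n)^{1/d}$, with a constant that we identify, and no further.

\section{Related Work}

\subsection{Adversarial training and total variation}
Bungert, Garc\'ia Trillos and Murray~\cite{bgm} write the adversarial classification risk as the clean risk plus a nonlocal perimeter, and pass between functions and sets by a coarea formula. Bungert and Stinson~\cite{bst} identify the limit of this perimeter as $\rho\to0$. Our use of level sets and our term $2\TV\rho$ follow this point of view. The competing exponential term is an effect of the finite sample.

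\subsection{Laws of robustness and overfitting}
The law of Bubeck, Li and Nagaraj~\cite{bln} and Bubeck and Sellke~\cite{bs} has been extended to arbitrary bounded covariates \cite{wu}, Bregman losses \cite{das}, two-layer networks with unbounded weights \cite{shmalo} and log-concave covariates \cite{peter}. These results assume a small clean training loss. So does \cite[Corollary 4]{more}, the result closest to ours. They apply to the robust loss because it dominates the clean loss, but they gain nothing from the adversary. Peng and Yang~\cite{py} study a complementary quantity, the minimax adversarial test risk of estimators that interpolate the clean data.

\subsection{Random matchings and random fields}
The optimal robust classification error can be computed by transporting one class to the other over distance $2\rho$ \cite{bcm,pj}. For two uniform samples, the order of the radius at which a perfect matching appears is due to Leighton and Shor~\cite{ls} for $d=2$ and to Shor and Yukich~\cite{sy} for $d\ge3$. Raz and P\'erez-Gim\'enez~\cite{rp} announced that isolated points are the last obstruction when $d\ge3$; see also \cite{hpy}. Our exponent for binary labels agrees with that picture. The range in which overfitting occurs lies below the matching threshold, where obstructions are numerous, and we need their total effect under real weights and a Lipschitz constraint.

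The comparison of boundary cost with bulk fluctuation goes back to Imry and Ma~\cite{im}, and was developed for contours in \cite{chalker,ffs}. Our flows come from the method of random paths \cite{lp}.

\section{Law of Robustness and Robust Training Loss}

\subsection{Notation}
Let $d\ge3$, and let $\X\subset\R^d$ be compact and convex with nonempty interior. The sample $(X_i,Y_i)_{i\le n}$ consists of independent copies of $(X,Y)\in\X\times[-1,1]$. The distribution is fixed, and we assume the following throughout.
\begin{itemize}
\item $X$ has a continuous, strictly positive density $p$ on $\X$.
\item The law of $Y$ given $X=x$ is weakly continuous in $x$ and is never a point mass.
\item The regression function $m(x)=\E[Y\mid X=x]$ is $L_0$-Lipschitz.
\end{itemize}
Then $\max|m|<1$. We extend $m$ to $\R^d$ by composing it with the projection onto $\X$. Write $\E_x,\PP_x$ for conditioning on $X=x$, and set
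\[
\xi=Y-m(X),\qquad \sigma^2=\E\xi^2,\qquad q(x)=p(x)\,\E_x|\xi|,\qquad \TV=\int_\X q\,|\nabla m|.
\]
The function $q$ is continuous and positive. With $a_\pm=\max\{\pm a,0\}$, we have $p(x)\E_x\xi_\pm=q(x)/2$. The loss enters our proofs only through the identity
\begin{equation}\label{eq:loss}
(m(X)+h-Y)^2=\xi^2-2\xi h+h^2 .
\end{equation}

Let $B_s(x)$ be the closed Euclidean ball, $|A|$ the volume of $A$, and $\omega_d=|B_1(0)|$. Let $\F_L$ be the class of $L$-Lipschitz functions $\R^d\to[-1,1]$, and let $\F_\infty$ be the class of all such functions with no Lipschitz constraint. The robust training loss is
\[
\widehat R_\rho(f)=\frac1n\sum_{i=1}^n\ \sup_{x\in B_\rho(X_i)}(f(x)-Y_i)^2 .
\]
The radius $\rho=\rho_n$ is deterministic. We put
\[
r=2\rho,\qquad \lambda=n\omega_dr^d,\qquad\text{and always assume}\qquad \rho\to0,\quad\lambda\to\infty .
\]
In particular $n^{-1/2}=o(\rho)$. ``With high probability'' means with probability tending to one. Constants $c,C>0$ may depend on the distribution and on parameters already fixed, but never on $n$, $L$ or $f$.

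\begin{definition}[Droplet exponent]
For $x\in\X$, $s>0$ and $t\ge0$, let
\[
\Lambda_x^\pm(s,t)=p(x)\,\E_x\Big[(1+s)^d\big(1-e^{-t\xi_\mp}\big)-s^d\big(e^{t\xi_\pm}-1\big)\Big],
\qquad
\kappa=\inf_{x,\,\pm,\,s>0}\ \sup_{t\ge0}\Lambda_x^\pm(s,t).
\]
\end{definition}

The supremum is the large deviation cost for the residuals of one sign in $B_{sr}(x)$ to outweigh those of the other sign in $B_{(1+s)r}(x)$.

\begin{lemma}[Size of the exponent]\label{lem:kappa}
We have
\[
0<\tfrac1{24}\min q\le\kappa\le\inf_{x,\pm}\ p(x)\,\PP_x(\pm\xi>0).
\]
The last inequality is an equality if $Y\in\{-1,1\}$. It is strict if $\xi$ is independent of $X$ and uniform on an interval.
\end{lemma}

The proof is in Appendix~\ref{app}. We first show that droplets can be turned into overfitting.

\begin{theorem}[Droplets lower the robust training loss]\label{thm:upper}
Fix $\eta>0$. With high probability, for every $L\in[2L_0,\infty]$ there is $f\in\F_L$ with
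\[
\widehat R_\rho(f)\le\sigma^2+(2\TV+\eta)\rho-(1\wedge L\rho)\,e^{-(\kappa+\eta)\lambda}.
\]
\end{theorem}

\begin{proof}
Let $\Omega(x)=\sup_{B_\rho(x)}|m-m(x)|\le L_0\rho$. By Rademacher's theorem, $\Omega/\rho\to|\nabla m|$ almost everywhere. Dominated convergence and Chebyshev's inequality give
\[
U_n:=\frac1n\sum_i\big(\xi_i^2+2|\xi_i|\Omega(X_i)+2L_0^2\rho^2\big)=\sigma^2+2\TV\rho+o_P(\rho).
\]
By \eqref{eq:loss}, $\widehat R_\rho(m)\le U_n$. Thus $f=m$ suffices for those $n$ with $e^{-(\kappa+\eta)\lambda}\le\eta\rho/2$. We consider only the remaining $n$. For these $\lambda=O(\log(1/\rho))$, so $\lambda\rho\to0$.

\emph{One droplet.} Choose $x_0$, $s$ and a sign with $\sup_t\Lambda_{x_0}^\pm(s,t)<\kappa+\eta/4$. Replacing $Y$ by $-Y$ if necessary, we take the sign to be $+$. For $\beta>0$ and $t\in\R$, put
\[
\Theta(t)=p(x_0)\,\E_{x_0}\Big[s^d(e^{t\xi_+}-1)-(1+s+\beta)^d(1-e^{-t\xi_-})\Big].
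\]
This function is smooth and convex, $\Theta'(0)<0$, and $\Theta'(t)\to\pm\infty$ as $t\to\pm\infty$. Its Legendre transform $\Theta^*$ is therefore finite and continuous, and
\[
\Theta^*(0)=\sup_{t\ge0}(-\Theta(t))\le\kappa+\eta/4+p(x_0)\big((1+s+\beta)^d-(1+s)^d\big).
\]
Fix $\beta>0$ and then $\alpha>0$ so small that $\Theta^*(2\alpha)<\kappa+\eta/3$.

By convexity, $\X\cap B_{1/\lambda}(x_0)$ contains a ball of radius $c/\lambda$. Hence it contains at least $cn\lambda^{-d-1}$ disjoint balls $F_l=B_{(1+s+\beta)r}(z_l)$. Let $E_l=B_{sr}(z_l)$ and
\[
T_l=\sum_i\big((\xi_i)_+1_{E_l}(X_i)-(\xi_i)_-1_{F_l}(X_i)\big).
\]
Since $\xi_+\xi_-=0$,
\[
\E e^{tT_l}=\Big(1+\E\big[1_{E_l}(X)(e^{t\xi_+}-1)-1_{F_l}(X)(1-e^{-t\xi_-})\big]\Big)^n .
\]
So $\lambda^{-1}\log\E e^{tT_l}\to\Theta(t)$ for every real $t$, uniformly in $l$. When this limit is finite and differentiable, the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{dz} gives a large deviation principle for $T_l/\lambda$ with speed $\lambda$ and rate $\Theta^*$. Applying it to the worst $l$ for each $n$, we get for large $n$
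\[
\min_l\PP(T_l>\alpha\lambda)\ge2e^{-(\kappa+\eta/2)\lambda}.
\]

\emph{Many droplets.} By the Chernoff bound, there is $C_1$ such that $F_l$ contains more than $C_1\lambda$ samples with probability at most $e^{-(\kappa+\eta)\lambda}$. Call $F_l$ good if $T_l>\alpha\lambda$ and $F_l$ contains at most $C_1\lambda$ samples. The number $N$ of good balls satisfies
\[
\E N\ge cn\lambda^{-d-1}e^{-(\kappa+\eta/2)\lambda}\ge c\,n\rho\,\lambda^{-d-1}e^{\eta\lambda/2}\gg\lambda .
\]
Let $N^{(i)}$ be this number after $(X_i,Y_i)$ is replaced by an independent copy $(X_i',Y_i')$. Then $N-N^{(i)}\le2$. The difference is positive only if $X_i$ or $X_i'$ lies in a ball that is good for the original sample. The Efron--Stein inequality \cite[Theorem 3.1]{blm} gives
\[
\operatorname{Var}N\le\sum_i\E(N-N^{(i)})_+^2\le C\lambda\,\E N .
\]
Hence $N\ge\E N/2$ with high probability.

\emph{The predictor.} Let $\phi_l$ equal $1$ on $B_{sr+\rho}(z_l)$, vanish outside $B_{sr+\rho+\beta r}(z_l)$, and be radially linear in between. Set
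\[
f=m+\tau\sum_{l\text{ good}}\phi_l,\qquad
\tau=(1\wedge L\rho)\min\Big\{\frac{\alpha}{2C_1},\ \beta,\ 1-\max|m|\Big\}.
\]
The supports are disjoint, so $|f|\le1$ and $f$ has Lipschitz constant at most $L_0+\tau/(\beta r)\le L$. On $B_\rho(X_i)$, the function $\phi_l$ vanishes if $X_i\notin F_l$ and equals $1$ if $X_i\in E_l$. Thus, for $x\in B_\rho(X_i)$,
\[
\xi_i\phi_l(x)\ge(\xi_i)_+1_{E_l}(X_i)-(\xi_i)_-1_{F_l}(X_i).
\]
Apply \eqref{eq:loss} with $h=f(x)-m(X_i)$ and sum over $i$ to obtain
\[
\widehat R_\rho(f)\le U_n-\frac1n\sum_{l\text{ good}}\big(2\tau T_l-2\tau^2C_1\lambda\big)\le U_n-\frac{\tau\alpha\lambda N}{n}.
\]
The bounds on $U_n$ and $N$ do not involve $L$, and they give the claim.
\end{proof}

\section{Local Droplets and Robust Training Loss}

We now prove the matching lower bound. Fix $\eta\in(0,\kappa)$. Choose $\gamma\in(0,1/100)$ and a smooth vector field $V$, compactly supported in the interior of $\X$, with
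\begin{equation}\label{eq:V}
|V|\le(1-10\gamma)q,\qquad \int m\,\dv V\ge\TV-\eta/4 .
\end{equation}
To obtain $V$, take $\gamma$ small, restrict $-(1-11\gamma)q\,\nabla m/|\nabla m|$ (zero where $\nabla m=0$) to a large compact subset of the interior, and mollify. Define the tilted residuals and their empirical measures by
\[
w_i=\xi_i+\rho\,\frac{\dv V(X_i)}{p(X_i)},\qquad
\nu_\pm=\sum_i(w_i)_\pm\delta_{X_i},\qquad \nu=\nu_+-\nu_-,\qquad \Sigma=\sum_iw_i .
\]
For bounded $g$, we have $\E[w_ig(X_i)]=\rho\int g\,\dv V$. In particular $\E w_i=0$ and $\Sigma=O_P(\sqrt n)$. For $A\subseteq\X$, let $A^r=A+B_r(0)$ and
\[
H^\pm(A)=\nu_\pm(A)-\nu_\mp(A^r).
\]
As in \cite[Lemma 3]{more}, let $f^-(x)$ and $f^+(x)$ be the infimum and supremum of $f$ on $B_\rho(x)$. They are $L$-Lipschitz when $f$ is, being an infimum and a supremum of translates of $f$.

\begin{lemma}[Reduction to level sets]\label{lem:levels}
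For $f\in\F_\infty$, let $A_t=\{x\in\X:f^-(x)>t\}$. Then
\[
\widehat R_\rho(f)\ge\sigma^2+(2\TV-\eta/2)\rho-\frac2n\int_{-1}^1H^+(A_t)\,dt-o_P(\rho),
\]
where the last term does not depend on $f$.
\end{lemma}

\begin{proof}
Let $f_i=f^-(X_i)$ if $w_i\ge0$, and $f_i=f^+(X_i)$ otherwise. Put $h_i=f_i-m(X_i)$. By \eqref{eq:loss}, the robust loss of sample $i$ is at least
\[
\xi_i^2-2\xi_ih_i+h_i^2\ge\xi_i^2-2w_ih_i-(w_i-\xi_i)^2 .
\]
Here $(w_i-\xi_i)^2\le C\rho^2$. The average of $\xi_i^2+2w_im(X_i)$ is $\sigma^2+2\rho\int m\,\dv V+O_P(n^{-1/2})$. Finally,
\[
\sum_iw_if_i=-\Sigma+\int_{-1}^1\sum_iw_i1\{f_i>t\}\,dt .
\]
If $X_i\in A_t^r$, then $B_\rho(X_i)$ meets a ball on which $f>t$, so $f^+(X_i)>t$. The integrand is therefore at most $H^+(A_t)$. Now use \eqref{eq:V}.
\end{proof}

We next discretize. Let $\delta=\gamma r$, and fix a maximal $\delta$-separated subset of $\X$, whose points we call \emph{sites}. Their Voronoi cells $Q_z\subseteq B_\delta(z)$ partition $\X$, with ties broken in a fixed order. By convexity, $|Q_z|\asymp\delta^d$. Let $\zeta(x)$ be the site whose cell contains $x$. Two distinct sites are \emph{neighbors} if their distance is at most $3\delta$. Each site has a bounded number of neighbors.

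\begin{lemma}[Spreading flows]\label{lem:flow}
For each site $a$, there is an antisymmetric function $\theta_a$ on pairs of neighbors such that
\[
\sum_{z'}\theta_a(z,z')=1\{z=a\}-\frac{|Q_z|}{|\X|},\qquad
|\theta_a(z,z')|\le C\big(1+|z-a|/\delta\big)^{1-d}.
\]
\end{lemma}

The proof is in Appendix~\ref{app}. We route the fluctuations of $\nu$ along these flows:
\[
j(z,z')=\sum_i\Big(w_i\theta_{\zeta(X_i)}(z,z')-\E\big[w_i\theta_{\zeta(X_i)}(z,z')\big]\Big).
\]
Then
\begin{equation}\label{eq:div}
\sum_{z'}j(z,z')=\nu(Q_z)-\E\nu(Q_z)-\frac{|Q_z|}{|\X|}\Sigma .
\end{equation}
Let $M_z=\frac n2\int_{Q_z}q\asymp\lambda$, so that $\E\nu_\pm(Q_z)=(1+O(\rho))M_z$. Define
\[
D_z=\sum_{z'}|j(z,z')|+(1-\gamma)M_z-\min\{\nu_+(Q_z),\nu_-(Q_z)\}.
\]
The \emph{wall} of $A\subseteq\X$ is the set of sites
\[
\W(A)=\{z:\ \delta<\dist(z,A)<r-\delta\}.
\]

\begin{lemma}[Wall inequality]\label{lem:wall}
For large $n$, every $A\subseteq\X$ satisfies
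\[
H^+(A)\le|\Sigma|+\sum_{z\in\W(A)}D_z .
\]
\end{lemma}

\begin{proof}
We may assume $A\ne\varnothing$. Let $u(x)$ equal $1$ if $\dist(x,A)\le4\delta$, equal $0$ if $\dist(x,A)\ge r-4\delta$, and be linear in the distance in between. Then $|\nabla u|\le1/((1-8\gamma)r)$. For a site $z\notin\W(A)$, the function $u$ is constant on $B_{3\delta}(z)$.

Consider the contribution of $Q_z$ to $H^+(A)$. If $\dist(z,A)\le\delta$, then $Q_z\subseteq A^r$ and the contribution is at most $\nu(Q_z)$. If $\dist(z,A)\ge r-\delta$, then $Q_z\cap A=\varnothing$ and it is at most $0$. If $z\in\W(A)$, then $Q_z\subseteq A^r\setminus A$ and it equals
\[
-\nu_-(Q_z)=u(z)\nu(Q_z)-\big[u(z)\nu_+(Q_z)+(1-u(z))\nu_-(Q_z)\big].
\]
Hence
\[
H^+(A)\le\sum_zu(z)\nu(Q_z)-\sum_{z\in\W(A)}\min_\pm\nu_\pm(Q_z).
\]
By \eqref{eq:div} and antisymmetry,
\begin{align*}
\sum_zu(z)\big(\nu(Q_z)-\E\nu(Q_z)\big)
&\le|\Sigma|+\frac12\sum_{z,z'}(u(z)-u(z'))j(z,z')\\
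&\le|\Sigma|+\sum_{z\in\W(A)}\sum_{z'}|j(z,z')| .
\end{align*}
For the expectations, integration by parts gives
\begin{align*}
\sum_zu(z)\E\nu(Q_z)
&=-n\rho\int\nabla u\cdot V+n\rho\sum_z\int_{Q_z}(u(z)-u)\dv V\\
&\le\sum_{z\in\W(A)}n\int_{Q_z}\Big(\frac{|V|}{2(1-8\gamma)}+\rho|\dv V|\Big).
\end{align*}
By \eqref{eq:V}, the last integrand is at most $(1-2\gamma)q/2+C\rho\le(1-\gamma)q/2$ for large $n$. Adding the three bounds proves the lemma.
\end{proof}

This inequality loses the constant in the exponent on small pieces of the wall, so we remove those pieces first. Fix an integer $K\ge1$ and let $R=10Kr$. Call a site $z$ \emph{deep} if $B_{2R}(z)\subseteq\X$. For deep $z$, define
\[
\Phi_z=\max_\pm\ \sup_{E\subseteq B_R(z)}H^\pm(E)\ge0,\qquad
\Psi_z=\max_\Gamma\Big(\sum_{z'\in\Gamma}D_{z'}\Big)_+ ,
\]
where $\Gamma$ ranges over sets of at least $K$ sites in $B_{2R}(z)$. For the other sites, put $\Phi_z=0$ and let $\Gamma$ range over all nonempty sets of sites in $B_{2R}(z)$.

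\begin{lemma}[Removing droplets]\label{lem:remove}
For large $n$, every $A\subseteq\X$ satisfies
\[
H^+(A)\le|\Sigma|+\sum_{z\in\W(A)}(\Phi_z+\Psi_z).
\]
\end{lemma}

\begin{proof}
Suppose that a deep site $z\in\W(A)$ has fewer than $K$ wall sites in $B_R(z)$. For $s=(10l+5)r$ and $0\le l<K$, the shells $\{x:\big||x-z|-s\big|\le4r\}$ are disjoint. One of them contains no wall site. Fix its $s$, and let
\[
S=\{x:\big||x-z|-s\big|\le3r\}.
\]
Each point of $S$ is within $\delta$ of a site outside the wall. So $\dist(\cdot,A)$ takes no value in $(2\delta,r-2\delta)$ on $S$. Since $S$ is connected, there are two cases.

\emph{Case 1: $\dist(\cdot,A)\ge r-2\delta$ on $S$.} Let $E=A\cap B_s(z)$ and $A'=A\setminus E$. These sets lie on opposite sides of $S$. Hence $H^+(A)=H^+(A')+H^+(E)$ and $\W(A')=\W(A)\setminus B_s(z)$.

\emph{Case 2: $\dist(\cdot,A)\le2\delta$ on $S$.} Let $A'=A\cup B_s(z)$ and $E=B_s(z)\setminus A^r$. Since $S\subseteq A^r$, we have $E\subseteq B_{s-3r}(z)$, and $(A')^r$ is the disjoint union of $A^r$ and $E$. Also $E^r\subseteq A'\setminus A$. Therefore $H^+(A)\le H^+(A')+H^-(E)$. The sites in $S$ are outside the wall of $A$, so they are within $\delta$ of $A$, and hence of $A'$. The sites in $B_s(z)$ lie in $A'$. For sites outside $B_{s+3r}(z)$, membership in the wall is unchanged. Again $\W(A')=\W(A)\setminus B_s(z)$.

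In both cases $H^+(A)\le H^+(A')+\Phi_z$, and the wall loses $z$ and gains no site. Repeat this step as long as possible. Each site is charged at most once. We reach a set $A^*$ with $\W(A^*)\subseteq\W(A)$, for which every deep wall site has at least $K$ wall sites within distance $R$.

Choose a maximal subset of $\W(A^*)$ with pairwise distances greater than $2R$, and assign each site of $\W(A^*)$ to a nearest chosen site. The group of a chosen site $z$ lies in $B_{2R}(z)$ and contains $\W(A^*)\cap B_R(z)$. The sum of $D_{z'}$ over this group is thus at most $\Psi_z$. Lemma~\ref{lem:wall}, applied to $A^*$, completes the proof.
\end{proof}

It remains to estimate $\Psi_z$ and $\Phi_z$. The first estimate uses $d\ge3$ in an essential way.

\begin{lemma}[Large walls are costly]\label{lem:large}
There are $c_0,C>0$, independent of $K$, such that for large $n$ every set $\Gamma$ of $k\ge1$ sites satisfies
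\[
\E\Big(\sum_{z\in\Gamma}D_z\Big)_+\le C^k\exp(-c_0k^{1/6}\lambda).
\]
\end{lemma}

The proof is in Appendix~\ref{app}.

\begin{lemma}[Balls are the cheapest droplets]\label{lem:small}
For fixed $K$ and large $n$, every deep site satisfies $\E\Phi_z\le e^{-(\kappa-\eta)\lambda}$.
\end{lemma}

\begin{proof}
We treat $H^+$, as $H^-$ is symmetric. Fix $\beta\in(0,1)$ with $(1-\beta)^d(\kappa-\eta/3)>\kappa-\eta/2$. Take a grid of closed cubes of diameter $\beta r$, anchored at $z$. For nonempty $E\subseteq B_R(z)$, let $\widetilde E$ be the union of the cubes that meet $E$, and let $\widetilde F=\widetilde E+B_{(1-\beta)r}(0)$. Then $\widetilde F\subseteq E^r\subseteq\X$, so
\[
H^+(E)\le T:=\nu_+(\widetilde E)-\nu_-(\widetilde F).
\]
The shape $(\widetilde E-z)/r$ belongs to a finite list that does not depend on $n$ or $z$.

Fix a shape, and define $s>0$ by $|\widetilde E|=\omega_d((1-\beta)rs)^d$. The Brunn--Minkowski inequality $|A+B|^{1/d}\ge|A|^{1/d}+|B|^{1/d}$ gives $|\widetilde F|\ge\omega_d((1-\beta)r(1+s))^d$. For fixed $t>0$, independence and $\log(1+x)\le x$ give
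\begin{align*}
\log\E e^{tT}&\le n\,\E\big[1_{\widetilde E}(X_1)(e^{t(w_1)_+}-1)-1_{\widetilde F}(X_1)(1-e^{-t(w_1)_-})\big]\\
&\le-\lambda\big((1-\beta)^d\Lambda_z^+(s,t)-o(1)\big).
\end{align*}
The error is uniform in $z$, because $w_1-\xi_1=O(\rho)$ and the density and the conditional expectations are uniformly continuous.

For every $x\in\X$, some $t>0$ satisfies $\Lambda_x^+(s,t)>\kappa-\eta/3$. This condition is open in $x$, so finitely many values of $t$ serve all of $\X$. Using $T_+\le e^{tT}/t$, we get $\E T_+\le Ce^{-(\kappa-\eta/2)\lambda}$ for large $n$. Summing over the shapes and the two signs proves the lemma.
\end{proof}

\begin{theorem}[No predictor does better]\label{thm:lower}
Fix $\eta\in(0,\kappa)$. With high probability, for every $L\in[0,\infty]$ and every $f\in\F_L$,
\[
\widehat R_\rho(f)\ge\sigma^2+(2\TV-\eta)\rho-(1\wedge L\rho)\,e^{-(\kappa-\eta)\lambda}.
\]
\end{theorem}

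\begin{proof}
Fix $K$ with $c_0K^{1/6}\ge\kappa$. If $z\in\W(A_t)$, then $z\notin A_t$ and some point of $A_t$ is within $r$ of $z$. Thus $f^-(z)\le t<f^-(z)+Lr$. The set of such $t\in[-1,1]$ has measure at most $2(1\wedge L\rho)$. By Lemma~\ref{lem:remove},
\[
\frac2n\int_{-1}^1H^+(A_t)\,dt\le\frac{4|\Sigma|}n+(1\wedge L\rho)\,\frac4n\sum_z(\Phi_z+\Psi_z).
\]
The first term is $o_P(\rho)$. Each $\Psi_z$ is a maximum over boundedly many sets of bounded size. By Lemma~\ref{lem:large}, $\E\Psi_z\le Ce^{-\kappa\lambda}$ for deep sites and $\E\Psi_z\le C$ for the others.

There are $O(n/\lambda)$ deep sites. By Lemma~\ref{lem:small} and Markov's inequality, their contribution to $\frac4n\sum_z(\Phi_z+\Psi_z)$ is at most $e^{-(\kappa-\eta)\lambda}$ with high probability. The cells of the other sites lie in a boundary layer of $\X$ of volume $O(\rho)$. There are $O(n\rho/\lambda)$ of them, so they contribute $o_P(\rho)$. None of these estimates involves $f$ or $L$, and Lemma~\ref{lem:levels} gives the claim.
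\end{proof}

\section{Lipschitz Scaling from the Robust Training Loss Bounds}

We now solve Theorems~\ref{thm:upper} and~\ref{thm:lower} for $L$. For a deterministic sequence $\varepsilon=\varepsilon_n\ge0$, let
\[
L_*=\inf\{L:\ \widehat R_\rho(f)\le\sigma^2-\varepsilon\text{ for some }f\in\F_L\},\qquad\inf\varnothing=\infty .
\]

\begin{corollary}[Law of robustness for adversarial training]\label{cor:law}
Assume that $m$ is not constant, or that $\varepsilon\ge\rho$. Fix $\eta\in(0,\kappa)$.
\begin{enumerate}
\item If $\varepsilon+\rho\le e^{-(\kappa+\eta)\lambda}$, then
\[
L_*=(1+\varepsilon n^{1/d})\,e^{(\kappa+o_P(1))\lambda}.
\]
\item If $\varepsilon+\rho\ge e^{-(\kappa-\eta)\lambda}$, then with high probability no $f\in\F_\infty$ satisfies $\widehat R_\rho(f)\le\sigma^2-\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $m$ is not constant, then $\TV>0$. Under either hypothesis, $\varepsilon+(2\TV-\eta')\rho\ge c(\varepsilon+\rho)$ for all small $\eta'\in(0,\eta/2)$. By Theorem~\ref{thm:lower}, any $f\in\F_L$ with $\widehat R_\rho(f)\le\sigma^2-\varepsilon$ forces
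\[
c(\varepsilon+\rho)\le(1\wedge L\rho)\,e^{-(\kappa-\eta')\lambda}.
\]
In the second case this is impossible for large $n$. In the first case it gives $L_*\ge c(1+\varepsilon/\rho)e^{(\kappa-\eta')\lambda}$.

For the upper bound in the first case, take $L=(1+\varepsilon/\rho)e^{(\kappa+2\eta')\lambda}$. Then $L\rho\le1$, and $L\ge2L_0$ for large $n$. Theorem~\ref{thm:upper} gives $f\in\F_L$ with
\[
\widehat R_\rho(f)\le\sigma^2+(2\TV+\eta')\rho-(\varepsilon+\rho)e^{\eta'\lambda}\le\sigma^2-\varepsilon .
\]
Finally, $1/\rho=n^{1/d}e^{o(\lambda)}$, and $\eta'$ is arbitrarily small.
\end{proof}

\begin{remark}[The order in $n$]
Let $\varepsilon=n^{-b}$ with $0<b<1/d$, and choose $\rho$ so that $\kappa\lambda=a\log n$ with $a>0$. The bound of \cite[Corollary 4]{more} is $n^{1/d-b+o(1)}$ for every $a$. Corollary~\ref{cor:law} shows that $L_*=n^{1/d-b+a+o_P(1)}$ when $a<b$, and that $L_*=\infty$ with high probability when $a>b$.
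\end{remark}

The largest gap that can be certified by comparison with the noise level is
\[
G_n=\sigma^2-\inf_{f\in\F_\infty}\widehat R_\rho(f).
\]

\begin{corollary}[Critical radius]
Assume that $m$ is not constant. Fix $\eta\in(0,1)$, and let
\[
\rho_c=\frac12\Big(\frac{\log n}{d\,\kappa\,\omega_d\,n}\Big)^{1/d}.
\]
If $n^{-1/d}\ll\rho\le(1-\eta)\rho_c$, then $G_n=e^{-(\kappa+o_P(1))\lambda}$. If $(1+\eta)\rho_c\le\rho\ll1$, then $G_n=-(2\TV+o_P(1))\rho$.
\end{corollary}

\begin{proof}
We have $\kappa\lambda=(\rho/\rho_c)^d(\log n)/d$. In the first case $\rho\le n^{-1/d+o(1)}$, so $\rho=o(e^{-(\kappa+\eta')\lambda})$ for all small $\eta'>0$. In the second case $e^{-(\kappa-\eta')\lambda}\le n^{-1/d}=o(\rho)$ for all small $\eta'>0$. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower} with $L=\infty$.
\end{proof}

\paragraph{Dependence on the loss.}
More et al.~\cite{more} ask for an extension to Bregman losses. With a scalar prediction written in the dual coordinate, such losses have the form $\ell(u,y)=\psi(u)-2uy+g(y)$. For $y=\pm1$ and $B>0$, the choice $\psi(u)=\frac2B\log(2\cosh Bu)$ and $g=0$ gives the cross-entropy $\frac2B\log(1+e^{-2Buy})$, with logits bounded by $2B$.

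\begin{corollary}[Bregman losses]
Let $g$ be bounded and measurable. Let $\psi\in C^2[-1,1]$ satisfy $\psi''>0$ and $\psi'(-1)<2m<\psi'(1)$, and put $f_*=(\psi')^{-1}(2m)$. Theorems~\ref{thm:upper} and~\ref{thm:lower} and their corollaries hold for $\ell$ with the same $\kappa$. One replaces $\sigma^2$ by $\E\ell(f_*(X),Y)$, $\TV$ by $\int q|\nabla f_*|$, and $L_0$ by the Lipschitz constant of $f_*$.
\end{corollary}

\begin{proof}
The function $f_*$ is Lipschitz and $\max|f_*|<1$. Taylor's theorem replaces \eqref{eq:loss} by
\[
\ell(f_*(X)+h,Y)=\ell(f_*(X),Y)-2\xi h+\vartheta h^2,\qquad \tfrac12\min\psi''\le\vartheta\le\tfrac12\max\psi''.
\]
Use $f_*$ in place of $m$ everywhere except in the definition of $\xi$. In Lemma~\ref{lem:levels}, the lower bound on $\vartheta$ changes only the constant in the error $C\rho^2$. In Theorem~\ref{thm:upper}, the upper bound multiplies the terms $L_0^2\rho^2$ and $\tau^2$ by a constant, which is absorbed by decreasing $\tau$ by a constant factor. The other steps do not involve the loss.
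\end{proof}

\section{Discussion}

Once $\rho$ exceeds the spacing $n^{-1/d}$ of the sample, adversarial training gets below the noise level only on rare droplets. Their frequency determines the Lipschitz constant that overfitting requires and the radius at which overfitting ends. In general it depends on the whole conditional law of the noise, and not only on $\sigma^2$. For binary labels, $\kappa$ is the smallest value of the two class densities $p(x)\PP_x(Y=\pm1)$.

Unlike the bounds of \cite{more}, ours cannot hold uniformly over all distributions. Place equal masses on order $\rho^{-d}$ points at mutual distances greater than $2\rho$, and let the labels be independent random signs. Predicting the average label on the ball around each point gives expected robust training loss $1-\Theta(1/\lambda)$. Our results are also asymptotic in fixed dimension. They determine the training loss and so bound the generalization gap of its minimizers from below, but they do not bound that gap from above.

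Three questions remain. In dimension two the flows of Lemma~\ref{lem:flow} are not square summable uniformly in $\rho$, and \cite{ls} suggests a slower decay. It would be useful to identify the factor $e^{o(\lambda)}$. Finally, with three or more classes the reduction to level sets is no longer available.

\appendix
\section{Technical appendix}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:kappa} (size of the exponent)]
Write $a=s^d$ and $b=(1+s)^d$. Since $|\xi|\le2$, for $0\le t\le1/2$ we have
\[
1-e^{-t\xi_\mp}\ge(t-t^2)\xi_\mp,\qquad e^{t\xi_\pm}-1\le(t+2t^2)\xi_\pm .
\]
Hence $\Lambda_x^\pm(s,t)\ge\frac12q(x)\big(t(b-a)-3bt^2\big)$. At $t=(b-a)/(6b)$, the right side is $q(x)(b-a)^2/(24b)$. This is at least $q(x)/24$, because $b-a\ge(1+s)^{d-1}$. For the upper bound, use $\Lambda_x^\pm(s,t)\le b\,p(x)\PP_x(\xi_\mp>0)$ and let $s\to0$.

Suppose that $Y\in\{-1,1\}$, and let $\pi=\PP_x(Y=1)$. Then $\xi$ equals $2(1-\pi)$ with probability $\pi$, and $-2\pi$ otherwise. At $e^{2t}=b/a$,
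\[
\frac{\Lambda_x^+(s,t)}{p(x)}=\pi a+(1-\pi)b-a^\pi b^{1-\pi}\ge\min\{\pi,1-\pi\}(\sqrt b-\sqrt a)^2 .
\]
This is the refined Young inequality of \cite{km}. For $\pi\le1/2$ it amounts to the weighted AM--GM inequality $(1-2\pi)b+2\pi\sqrt{ab}\ge a^\pi b^{1-\pi}$, and the other case is symmetric. The same bound holds for $\Lambda^-$. Since $\sqrt b-\sqrt a\ge1$, equality holds in the upper bound on $\kappa$.

Suppose finally that $\xi$ is uniform on $[-h,h]$ and independent of $X$. Then
\[
\E(1-e^{-t\xi_-})=\frac12\Big(1-\frac{1-e^{-th}}{th}\Big),\qquad
\E(e^{t\xi_+}-1)=\frac12\Big(\frac{e^{th}-1}{th}-1\Big),
\]
and both increase with $t$. Let $t_s=2d\log(1/s)/h$. As $s\to0$, we have $s^d\,\E(e^{t_s\xi_+}-1)\to\infty$, so $\Lambda_x^+(s,t)<0$ for all $t\ge t_s$. Therefore, for small $s$,
\[
\sup_t\Lambda_x^+(s,t)\le\frac{p(x)}2(1+s)^d\Big(1-\frac{1-s^{2d}}{2d\log(1/s)}\Big)<\frac{p(x)}2 .
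\]
Taking $x$ to minimize $p$ gives the strict inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow} (spreading flows)]
Let $U$ be uniform in $\X$. On the segment from $a$ to $U$, mark the points at distances $0,\delta,2\delta,\dots$ from $a$, and mark $U$. The sites of consecutive marks are equal or are neighbors, so they form a walk from $a$ to $\zeta(U)$. Let $\theta_a(z,z')$ be the expected number of steps from $z$ to $z'$, minus the expected number from $z'$ to $z$. Summing over $z'$ gives $1\{z=a\}-\PP(\zeta(U)=z)$, as required.

At most four marks lie in $Q_z$, and none does unless the segment meets $B_\delta(z)$. If $|z-a|\ge2\delta$, this confines $U$ to a cone with apex $a$, angle $O(\delta/|z-a|)$ and length at most $\operatorname{diam}\X$. The cone has volume $O((\delta/|z-a|)^{d-1})$, which gives the bound on $\theta_a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:large} (large walls are costly)]
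For each $z\in\Gamma$, choose a sign $\epsilon(z)$, and a sign $\epsilon(z,z')$ for each neighbor $z'$. There are at most $C^k$ choices, and $\sum_\Gamma D_z$ is the maximum over them of
\[
T=\sum_{z\in\Gamma}\Big(\sum_{z'}\epsilon(z,z')j(z,z')+(1-\gamma)M_z-\nu_{\epsilon(z)}(Q_z)\Big).
\]
Since $j$ is centered and $\E\nu_\pm(Q_z)=(1+O(\rho))M_z$, we have $\E T\le-ck\lambda$ for large $n$. Moreover, $T-\E T=\sum_i(Z_i-\E Z_i)$ for the independent variables
\[
Z_i=\sum_{z\in\Gamma}\Big(w_i\sum_{z'}\epsilon(z,z')\theta_{\zeta(X_i)}(z,z')-(w_i)_{\epsilon(z)}1_{Q_z}(X_i)\Big).
\]
By Lemma~\ref{lem:flow}, $|Z_i|\le Cg(\zeta(X_i))$, where
\[
g(a)=\sum_{z\in\Gamma}\big(1+|z-a|/\delta\big)^{1-d}.
\]

If $z$ is the $l$-th closest site to $a$, a packing argument gives $1+|z-a|/\delta\ge cl^{1/d}$. It follows that
\[
\max g\le C\sum_{l\le k}l^{-(d-1)/d}\le Ck^{1/d}\le Ck^{1/3}.
\]
Since $d\ge3$, we have $\frac74\cdot\frac{d-1}d\ge\frac76>1$. Each summand of $g$ therefore has bounded $\ell^{7/4}$ norm as a function of $a$. The triangle inequality gives $\sum_ag(a)^{7/4}\le Ck^{7/4}$, and so
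\[
\sum_i\E Z_i^2\le C\lambda\sum_ag(a)^2\le C\lambda\,k^{1/12}k^{7/4}=C\lambda k^{11/6}.
\]

Take $t=c'k^{-5/6}$, with $c'$ a small constant. Then $t|Z_i-\E Z_i|\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\log\E e^{tT}\le-ctk\lambda+Ct^2\lambda k^{11/6}\le-c_0k^{1/6}\lambda .
\]
Finally, $T_+\le e^{tT}/t$. Summing over the choices of signs and absorbing $1/t$ into $C^k$ proves the lemma.
\end{proof}

\end{document}
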